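\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\title[Output of Samplers with Multiplicative Noise Conditioning]{Limit Points and Output Distribution of Deterministic Sampling\\ with Multiplicative Noise Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
A score-based model with multiplicative noise conditioning has the form $\sigma^{-\alpha}s_\theta(x)$, and its deterministic sampler is the system $\dot x=s_\theta(x)$ in $\R^d$. Kim (2026) proved that, for the optimal model, solutions approach the critical set of a smoothed data density. We determine how close to the data they end and which distribution they produce. Almost every solution converges to a point within an explicit distance of the data, and this distance is exactly optimal. For $\alpha>0$ and any compactly supported data, the sampler reproduces the data distribution in finite time, with an error of order $(1+\log N)/d$ caused by the conditioning, where $N$ is a covering number of the support. This order is optimal. For a finite training set we find all stable equilibria and show that, as the range of noise levels grows, a point of weight $p$ is returned with probability at most $p^{(d-1)/(d+\alpha-1)}+o(1)$. The exponent cannot be improved.
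\end{abstract}

\maketitle

\section{Introduction}
Score-based generative models \cite{SE19,SSKKEP} learn the gradient of the log density of noisy data at many noise levels $\sigma$, and follow it from noise back to data. Song and Ermon \cite{SE20} obtained good samples from a network that does not receive $\sigma$, by dividing its output by $\sigma$. A model $\sigma^{-\alpha}s_\theta(x)$ of this kind cannot in general equal the score, so the usual convergence theory does not explain its success. This paper gives a sampling guarantee for such a model, with an error of optimal order.

Our starting point is the work of Kim \cite{Kim}, who computed the optimal network $s_*$ and reduced the noise-free samplers to the system $\dot x=s_\theta(x)$. Kim proved that certain superlevel components of a smoothed density lie in basins of attracting sets \cite[Theorem 4.2]{Kim}, and that for $s_\theta=s_*$ all solutions approach the critical set of this density \cite[Theorem 4.3]{Kim}. For a finite training set and small enough minimal noise, there is a stable equilibrium near each training point \cite[Theorem 4.4]{Kim}. These theorems allow attractors far from the data, and they do not say how likely any attractor is to be reached. They are therefore consistent with a sampler that almost always returns the same spurious point.

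Models without a noise input have been studied from several other directions. Sahraee-Ardakan, Delbracio and Milanfar \cite{SDM} interpret them as Riemannian gradient flows. The closest sampling guarantee we know is due to Kadkhodaie, Pooladian, Chewi and Simoncelli \cite{KPCS}. It concerns blind denoisers, which include our case $\alpha=2$. Their stochastic sampler has bounded-Lipschitz error $O(\epsilon)$ when $d\gtrsim \mathsf k^3/\epsilon^2$ up to a logarithm, where $\mathsf k$ is a metric entropy of the support. Their proof uses Girsanov's theorem and gives no bound when the injected noise vanishes. Exact transport by an autonomous flow is known when the field is built to conserve a flux. This is the case in gradient flow allocation \cite{NSV,CPPR}, Poisson flow models \cite{PFGM,PFGMpp} and Beckmann transport models \cite{BTM}. In our setting the Poisson flow is the limiting form of the case $\alpha=0$. For $\alpha>0$ the potential is of Riesz type and its flux is not conserved. Steinerberger \cite{St} bounded hitting probabilities for planar Riesz flows using subharmonicity and the divergence theorem. We take the flux method from these works. The new ingredient is a nonlinear weight that compensates for the loss of flux for every data distribution (Proposition \ref{Pkey}).

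In Section \ref{sec2} we recall the optimal model and describe its kernel, and in Section \ref{sec3} we fix the sampler. In Section \ref{sec4} we state the results. Theorem \ref{Tloc} replaces convergence to the critical set by convergence to a point near the data. It identifies the exact worst-case distance, which has a transition at $\alpha=0$. Theorem \ref{Tmain}, our main result, describes the output distribution. The error caused by the conditioning is $O(\epsilon)$ as soon as $d\gtrsim\mathsf k/\epsilon$. Theorem \ref{Tfinite} gives the global picture for a finite training set, and Theorem \ref{Tsharp} shows that the last two theorems are sharp. Complete proofs are in the appendix.

\section{The trained model}\label{sec2}
This section fixes notation and records the identities on which the analysis rests.

\subsection{Objective and minimizer}
Let $\mu$ be a compactly supported probability measure on $\R^d$. Let $p_\sigma$ be the density of $\mu*\mathcal N(0,\sigma^2I)$, and let $\|\cdot\|_\sigma$ be the norm of $L^2(p_\sigma)$. The noise level ranges over $[a,b]$ with $0<a<b$; in the notation of \cite{Kim}, $a=\sigma_\varepsilon$ and $b=\sigma_T$. Up to an additive constant, the objective with likelihood weighting is
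\[
\mathcal J(s_\theta)=\int_a^b\|\sigma^{-\alpha}s_\theta-\nabla\log p_\sigma\|_\sigma^2\,2\sigma\,d\sigma .
\]
We assume throughout that $n:=d+\alpha>0$. For real $k>0$, let $\xi_k$ be a chi variable with $k$ degrees of freedom. Its density is
\[
f_k(s)=c_ks^{k-1}\ee^{-s^2/2},\qquad c_k=2^{1-k/2}/\Gamma(k/2).
\]
Its distribution function is $F_k$, and $Q_k=1-F_k$. We abbreviate $\xi=\xi_n$. Put
\[
S_\sigma(r)=c_n\sigma^{-n}\ee^{-r^2/2\sigma^2},\qquad K=\int_a^b\sigma S_\sigma\,d\sigma,\qquad \tilde K=\int_a^b\sigma^{1-\alpha}S_\sigma\,d\sigma .
\]
Functions of $r$ are identified with radial functions on $\R^d$. By \cite[Proposition 2.1]{Kim}, the minimizer of $\mathcal J$ is
\[
s_*=\frac{\nabla L}{\tilde L},\qquad L=K*\mu,\qquad \tilde L=\tilde K*\mu .
\]
It is smooth and grows at most linearly. The function $L$ is a constant multiple of Kim's smoothed density. We measure the error $e=s_\theta-s_*$ by
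\[
\mathcal E_0^2=\int_a^b\sigma^{-2\alpha}\|e\|_\sigma^2\,2\sigma\,d\sigma,\qquad
\mathcal E_1^2=\int_a^b\sigma^{2-2\alpha}\|\dv e\|_\sigma^2\,2\sigma\,d\sigma .
\]
By the same proposition, $\mathcal E_0^2=\mathcal J(s_\theta)-\mathcal J(s_*)$ is the excess training loss.

\subsection{The radial kernel}
Let $w=\int_a^b\sigma^{-1}S_\sigma\,d\sigma$ and $h(r)=rw(r)=-K'(r)$. The substitution $s=r/\sigma$ gives
\begin{equation}\label{wpsi}
w(r)=r^{-n}\psi(r),\qquad \psi(r):=F_n(r/a)-F_n(r/b),
\end{equation}
and
\[
J(r):=-\frac{rw'(r)}{w(r)}=\E\big[\xi^2\,\big|\,r/b<\xi<r/a\big].
\]
Differentiating \eqref{wpsi} gives $rw'=-nw+S_a-S_b$. Hence
\begin{equation}\label{ident}
\begin{aligned}
\Delta K&=(J-d)w=\alpha w+S_b-S_a,\\
-h'&=(J-1)w=(n-1)w+S_b-S_a .
\end{aligned}
\end{equation}
Both endpoints of the conditioning interval increase with $r$, so $J$ is strictly increasing. Also $r^2/b^2<J(r)<r^2/a^2$. There are thus unique radii $r_0$ and $r_*$ with
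\[
J(r_0)=1,\qquad J(r_*)=d .
\]
The function $h$ increases on $[0,r_0]$ and decreases afterwards. Consequently $\bar h(r):=h(\max\{r,r_0\})$ is its least nonincreasing majorant, and $\bar h$ is $C^1$ on $\R^d$.

\section{The sampling method}\label{sec3}
As shown in \cite[Section 4.1]{Kim}, a change of time turns the probability flow ODE of the model $\sigma^{-\alpha}s_\theta$ into
\begin{equation}\label{sys}
\dot x=s_*(x)+e(x).
\end{equation}
The same holds for annealed Langevin dynamics with the noise removed. One pass of the probability flow ODE through the noise levels takes time
\[
u:=\int_a^b\sigma^{1-\alpha}\,d\sigma .
\]
We write $X_t$ for the solution of \eqref{sys} with the usual initialization $X_0\sim\mathcal N(0,b^2I)$. Our statements about its distribution use the following assumption, under which \eqref{sys} has a global $C^1$ flow.

\begin{assumption}\label{A}
We have $\alpha>0$, $d\ge2$ and $b\ge2a$. The support of $\mu$ lies in $\{|x|\le D\}$. The field $e$ is $C^1$ and grows at most linearly.
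\end{assumption}

Under this assumption we set
\[
\kappa:=\frac{\alpha}{d+\alpha-1}\in(0,1).
\]

\section{Behavior of the sampler}\label{sec4}
We first locate the limits of solutions, then study the distribution of $X_t$, and finally turn to finite training sets.

\subsection{Location of the limit points}
The radius $r_*$ does not depend on $\mu$. It is exactly the worst-case distance between the data and the limit of a typical solution.

\begin{theorem}\label{Tloc}
Let $d\ge1$, $\alpha>-d$ and $e\equiv0$.
\begin{enumerate}[\rm(i)]
\item Every solution of \eqref{sys} converges to a single equilibrium as $t\to\infty$. For Lebesgue-almost every initial point, the limit is within distance $r_*$ of $\supp\mu$.
\item For each $0<r<r_*$ there is a uniform measure $\mu$ on $2d$ points for which \eqref{sys} has an asymptotically stable equilibrium at distance $r$ from $\supp\mu$.
\item If $\alpha>0$, then
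\[
a\sqrt d<r_*\le a\Big(\sqrt{n+2}+\sqrt{2\log(n/\alpha)}\Big).
\]
If $\alpha=0$, then $r_*^2=2d\log(b/a)/(a^{-2}-b^{-2})$. If $\alpha<0$, then $r_*\ge cb$ with $c=c(d,\alpha)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{ident}, the gradient flow of $L$ expands volume at distances greater than $r_*$ from the data, so it cannot keep a set of positive measure there. See Appendix \ref{Ploc} for the full argument.
\end{proof}

For fixed $\alpha>0$ and large $d$ we get $r_*\sim a\sqrt d$, the typical length of the smallest training noise. For $-d<\alpha<0$, a range included in \cite[Theorem 4.4]{Kim}, spurious attractors can persist however small $a$ is.

\subsection{Distribution of the output}
The term $\alpha w$ in \eqref{ident} creates flux at every scale between $a$ and $b$. A direct use of $\Delta L$ to compare $p_b$ with $p_a$ therefore loses a factor $(b/a)^\alpha$. The following weight cancels this term.

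\begin{proposition}\label{Pkey}
Under Assumption \ref{A}, put $G=\bar h*\mu$ and $R=(1-\kappa)S_a+\kappa(h')_+$. Then $0\le R\le S_a$, and
\[
\dv\big(G^{-\kappa}\nabla L\big)\ge G^{-\kappa}\,\big[\big((1-\kappa)S_b-R\big)*\mu\big]\quad\text{on }\R^d .
\]
\end{proposition}
\begin{proof}
By \eqref{ident}, $h'\le S_a$, which gives the bound on $R$. We have $|\nabla L|\le h*\mu\le G$ and $|\nabla G|\le(-\bar h')*\mu$. Therefore
\[
G^{\kappa}\dv(G^{-\kappa}\nabla L)=\Delta L-\kappa\frac{\langle\nabla G,\nabla L\rangle}{G}\ge(\Delta K+\kappa\bar h')*\mu .
\]
Since $\bar h'=h'-(h')_+$ and $\kappa(n-1)=\alpha$, the identities \eqref{ident} give
\begin{equation}\label{cancel}
\Delta K+\kappa\bar h'=(1-\kappa)S_b-R .
\end{equation}
This proves the claim.
\end{proof}

Let $N$ be the least number of Borel sets of diameter at most $a/\sqrt n$ that cover $\supp\mu$. Define
\[
\mathcal R(t)=\frac{1+\log N}{d}+\frac ut+\frac{a+\sqrt d\,D}{b}+\sqrt{\log(b/a)}\,\big(\sqrt d\,\mathcal E_0+\mathcal E_1\big).
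\]
The four terms come from the conditioning, the finite running time, the initialization and the training error.

\begin{theorem}\label{Tmain}
Under Assumption \ref{A}, the following hold for all $t>0$, with a constant $C$ depending only on $\alpha$.
\begin{enumerate}[\rm(i)]
\item For every Borel set $B\subset\R^d$,
\[
\PP\big(\dist(X_s,B)<2a\sqrt n\ \text{ for some }s\in[0,t]\big)\ge\mu(B)-C\mathcal R(t).
\]
\item If $e\equiv0$, then $X_t$ can be coupled with $Y\sim\mu$ so that
\[
\PP\big(|X_t-Y|>C\sqrt{d\,t\,a^\alpha}\,\big)\le C\mathcal R(t).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), we integrate the entrance time into a neighborhood of $B$ against Proposition \ref{Pkey}. For (ii), we add an energy estimate showing that a solution moves little once it has reached the data. See Appendix \ref{Pmain} for the full argument.
\end{proof}

\begin{remark}
Suppose that $e\equiv0$, $D=1$, and that $\supp\mu$ is covered by $(C_0/\eta)^k$ sets of diameter $\eta$ for every $\eta\le1$, where $k,C_0\ge1$. Given $0<\epsilon<1/2$, take $b=\sqrt d/\epsilon$, $t=u/\epsilon$ and $a=(\epsilon/d)^{C'}$ with $C'=C'(\alpha)$ large. By (ii), the Prokhorov distance between the law of $X_t$ and $\mu$ is at most
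\[
C\Big(\epsilon+\frac{k\log(C_0d/\epsilon)}{d}\Big).
\]
No smoothness of $\mu$ or of its support is needed.
\end{remark}

\begin{remark}
Part (i) assigns probabilities to the attractors of \cite[Theorem 4.2]{Kim}. If a set $\Gamma$ lies in a basin of attraction, then $X_0$ lies in that basin with probability at least
\[
\mu\{y:B(y,2a\sqrt n)\subset\Gamma\}-C\mathcal R(\infty).
\]
A derivative error such as $\mathcal E_1$ also appears for the noise-conditioned probability flow ODE, where an $L^2$ score error alone is known to be insufficient \cite{LWCC}.
\end{remark}

\subsection{Finite training sets}
Let $\mu=\sum_{i=1}^N\mu_i\delta_{x_i}$, with $N\ge2$ distinct points and positive weights. Put
\[
\mu_{\min}=\min_i\mu_i,\qquad \delta=\tfrac14\,\mu_{\min}^{1/(n-1)}\min_{i\ne j}|x_i-x_j| .
\]
The next theorem is a global version of \cite[Theorem 4.4]{Kim} for $\alpha>0$, with an explicit threshold.

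\begin{theorem}\label{Tfinite}
Let Assumption \ref{A} hold with $e\equiv0$ and $D\le b$, and suppose that $\max\{r_*,2a\sqrt n\}\le\delta$.
\begin{enumerate}[\rm(i)]
\item The system \eqref{sys} has exactly $N$ asymptotically stable equilibria $\hat x_1,\dots,\hat x_N$. They satisfy $|\hat x_i-x_i|<a/2$, the basin of $\hat x_i$ contains $B(x_i,\delta)$, and almost every solution converges to one of them.
\item The probabilities $\pi_i=\PP(X_t\to\hat x_i)$ satisfy
\[
\pi_i\le\mu_i^{\frac{d-1}{d+\alpha-1}}+o(1)\qquad\text{as }\ a/\delta+D/b\to0 .
\]
Here $d,\alpha,N$ are fixed, and $o(1)$ is uniform in the points and weights. In particular, for equal weights,
\[
\frac12\sum_{i=1}^N\Big|\pi_i-\frac1N\Big|\le1-N^{-\kappa}+o(1)\le\min\{1,\kappa\log N\}+o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) combines a local estimate with Theorem \ref{Tloc}. In (ii), the weighted flux absorbed at $x_i$ is at most $\mu_i^{1-\kappa}+o(1)$. See Appendix \ref{Pfinite} for the full argument.
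\end{proof}

For example, take $\alpha=1$, $d=3072$ and $N=50000$, the size of CIFAR-10. The limiting total variation error is then below $0.0036$, wherever the points lie. Our last theorem shows that a bias of this order does occur.

\begin{theorem}\label{Tsharp}
Let $\alpha>0$, $d\ge2$, $N\ge3$, $0<D\le b$ and $e\equiv0$. There are $N$ points in $\{|x|\le D\}$ such that, for their uniform measure and all sufficiently small $a$,
\[
\max_i\pi_i\ge c\,N^{-\frac{d-1}{d+\alpha-1}},\qquad
\frac12\sum_{i=1}^N\Big|\pi_i-\frac1N\Big|\ge\frac1{50}\min\{1,\kappa\log N\}.
\]
The constant $c>0$ depends only on $d$ and $\alpha$.
\end{theorem}
\begin{proof}
We split the points off a single atom one at a time, at rapidly decreasing scales. Each split is governed by a two-point flow that has a first integral. See Appendix \ref{Psharp} for the full argument.
\end{proof}

Thus the exponent in Theorem \ref{Tfinite} is optimal, and its total variation bound is optimal up to the factor $50$. Moreover, take $B=\{x_i:\pi_i<1/N\}$ in Theorem \ref{Tmain}(i), with $t\to\infty$ and with $D/b$ and $a$ small. This shows that for $3\le N\le\ee^d$ the first term of $\mathcal R(t)$ is optimal up to a factor depending on $\alpha$.

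\section{Conclusion}
For $\alpha>0$, the optimal model with multiplicative noise conditioning has no stable equilibrium farther from the data than about $a\sqrt d$. Its deterministic sampler is biased, but the worst-case bias is of order metric entropy divided by ambient dimension. For data of low intrinsic dimension, the sampler can therefore be accurate although the model is not the score. We have not treated time discretization or Langevin noise. Our finite-time bound requires $t$ to be a large multiple of the nominal horizon $u$, and the coupling at a fixed time is proved only for the optimal network.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas concerning the kernel}

\begin{lemma}\label{Lchi}
Let $0<s<s'$ and $\lambda_k=f_k/Q_k$.
\begin{enumerate}[\rm(a)]
\item If $2\le k\le k'$, then $\lambda_{k'}(s)\le\lambda_k(s)\le s$. Hence $Q_k(s')\ge Q_k(s)\ee^{-(s'^2-s^2)/2}$.
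\item For $k>0$, $\E[\xi_k^2\mid\xi_k>s]=k+s\lambda_k(s)$ and $\E[\xi_k^2\mid\xi_k<s]=k-sf_k(s)/F_k(s)$.
\item For $k\ge2$, $F_k(s')-F_k(s)\ge(1-s^2/s'^2)F_k(s')Q_k(s)$.
\item For $k>0$ and $x\ge0$, $Q_k(\sqrt k+x)\le\ee^{-x^2/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quantity $1/\lambda_k(s)=\int_s^\infty(t/s)^{k-1}\ee^{-(t^2-s^2)/2}dt$ increases with $k$ and equals $1/s$ at $k=2$. This proves (a). Integration by parts gives (b).

For (c), let $o=F_k/Q_k$. By (b) and then (a),
\[
\frac{so'(s)}{o(s)}=\E[\xi_k^2\mid\xi_k>s]-\E[\xi_k^2\mid\xi_k<s]\ge\E[\xi_k^2-s^2\mid\xi_k>s]=\int_s^\infty2t\frac{Q_k(t)}{Q_k(s)}dt\ge2 .
\]
Thus $o(s)/o(s')\le s^2/s'^2$. Now use $F_k(s')-F_k(s)=F_k(s')Q_k(s)(1-o(s)/o(s'))$.

Finally, Chernoff's bound gives $Q_k(s)\le(s/\sqrt k)^k\ee^{-(s^2-k)/2}$ for $s\ge\sqrt k$. Part (d) follows because $k\log(1+x/\sqrt k)\le x\sqrt k$.
\end{proof}

\begin{lemma}\label{Lker}
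Under Assumption \ref{A}, put $\Upsilon(s)=10\,\ee^{s/\sqrt n}/(F_n(s)Q_n(s))\ge1$.
\begin{enumerate}[\rm(a)]
\item For $r>0$,
\[
0\le-\frac{\bar h'(r)}{\bar h(r)}\le\frac{n}{\max\{r,a\sqrt n\}}+\frac r{b^2}.
\]
\item For $\sigma\in[a,b]$, $s>0$ and $0\le\eta\le a/\sqrt n$, we have $\bar h(\sigma s+\eta)^{-\kappa}\le(\sigma s)^\alpha\Upsilon(s)^\kappa$.
\item $\E\Upsilon(\xi)^p<\infty$ for $p<1$, and $\E\Upsilon(\xi)^{1/4}$ is bounded by an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $-\bar h'/\bar h=(J-1)_+/r$. For $r\le a\sqrt n$, use $J\le r^2/a^2$. Otherwise use $J\le\E[\xi^2\mid\xi>r/b]\le n+r^2/b^2$, which follows from Lemma \ref{Lchi}(a),(b). This proves (a).

Integrating (a) gives $\bar h(\sigma s+\eta)\ge\ee^{-2-s/\sqrt n}h(\sigma s)$. Moreover $h(r)=r^{1-n}\psi(r)$, and Lemma \ref{Lchi}(c) gives
\begin{equation}\label{psilow}
\psi(\sigma s)\ge\tfrac34F_n(\sigma s/a)Q_n(\sigma s/b)\ge\tfrac34F_n(s)Q_n(s).
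\end{equation}
Since $4\ee^2/3<10$ and $\kappa(n-1)=\alpha$, part (b) follows.

The variable $F_n(\xi)$ is uniform on $(0,1)$. By Lemma \ref{Lchi}(d), $\E\,\ee^{\lambda\xi/\sqrt n}$ is bounded in terms of $\lambda$ alone. H\"older's inequality now gives (c).
\end{proof}

\subsection{Auxiliary lemmas concerning the flux}

\begin{lemma}\label{Lflux}
Let $v$ be a $C^1$ field of at most linear growth, with flow $\phi_s$. Let $W\ge0$ be $C^1$ and integrable. Suppose that $\dv(Wv)\ge q_+-q_-$ with integrable $q_\pm\ge0$. For an open set $O$, put $\tau(x)=\inf\{s\ge0:\phi_s(x)\in O\}$. Then for every $t>0$,
\[
\int_{\{\tau\ge t\}}q_+\le\int_{O^c}q_-+\frac1t\int W .
\]
\end{lemma}
\begin{proof}
The function $U=\min\{\tau,t\}$ is upper semicontinuous, and $U\circ\phi_s\ge U-s$ for $s\ge0$. For $0\le f\in C_c^1$, a change of variables gives
\[
\int U\,\big[(f\circ\phi_{-s})\det\nabla\phi_{-s}-f\big]=\int(U\circ\phi_s-U)f\ge-s\int f .
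\]
Dividing by $s$ and letting $s\searrow0$, we get $\int U\dv(fv)\le\int f$.

Take $f=\zeta(\cdot/\rho)W$, where $0\le\zeta\le1$ is a smooth compactly supported cutoff equal to $1$ on the unit ball. By linear growth of $v$, the term containing $\nabla\zeta$ is $O(\int_{|x|\ge\rho}W)$. Letting $\rho\to\infty$ gives $\int U(q_+-q_-)\le\int W$. The claim follows from $t\mathbf 1_{\{\tau\ge t\}}\le U\le t\mathbf 1_{O^c}$.
\end{proof}

For the rest of this subsection, Assumption \ref{A} holds. Let $\omega$ be the area of the unit sphere, and let $\gamma$ be the density of $X_0$. Define
\[
\chi_0=\frac{Q_d}{Q_n^{1-\kappa}},\qquad\chi(x)=\chi_0\Big(\frac{(|x|-D)_+}{b}\Big),\qquad
W=\frac{\chi\,G^{-\kappa}\tilde L}{\omega},\qquad q=\frac{G^{-\kappa}(R*\mu)}{\omega}.
\]
The factor $\chi$ will turn the source in Proposition \ref{Pkey} into $\gamma$. By Lemma \ref{Lchi}(a), $-\chi_0'/\chi_0=\lambda_d-(1-\kappa)\lambda_n$ lies in $[0,s]$ at the point $s$. Hence $\chi$ is $C^1$, and
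\begin{equation}\label{chi}
0<\chi\le1,\qquad|\nabla\chi(x)|\le|x|/b^2 .
\end{equation}

\begin{lemma}\label{Lsource}
There is a function $\Lambda:\R^d\to[0,1]$ such that
\[
\dv(Ws_*)\ge\Lambda\gamma-q,\qquad \int(1-\Lambda)\gamma\le C(\alpha)\,\frac{a+\sqrt d\,D}{b}.
\]
\end{lemma}
\begin{proof}
Write $r=|x|$. For $r\le D$, put $\Lambda=0$. There $\chi=1$ and $\nabla\chi=0$, so the inequality follows from Proposition \ref{Pkey}. For $r>D$, put $\rho=r-D$, $s=\rho/b$ and
\[
\Lambda=\Big(1-\frac{a^2}{b^2}\Big)F_n\Big(\frac ra\Big)\Big(\frac{r-D}{r+D}\Big)^n\ee^{-2Dr/b^2}.
\]
All distances from $x$ to $\supp\mu$ lie in $[\rho,r+D]$. The function $r^{1-n}Q_n(r/b)$ is a decreasing majorant of $h$, hence also of $\bar h$. Therefore
\[
G^{-\kappa}\ge\rho^\alpha Q_n(s)^{-\kappa},\qquad S_b*\mu\ge S_b(r+D)\ge\Lambda\,b^{-1}\rho^{1-n}f_n(s).
\]
By \eqref{wpsi} and Lemma \ref{Lchi}(a),(c),
\[
-\Big\langle\frac xr,\nabla L\Big\rangle=\int w(|x-y|)\Big(r-\Big\langle\frac xr,y\Big\rangle\Big)d\mu(y)\ge\rho\,w(r+D)\ge\Lambda\rho^{1-n}Q_n(s).
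\]
Combining these bounds with Proposition \ref{Pkey} and $\chi\le1$, we obtain
\begin{align*}
\omega\big(\dv(Ws_*)+q\big)&\ge\Lambda b^{-1}\rho^{1-d}\,Q_n(s)^{-\kappa}\big[(1-\kappa)\chi_0f_n-\chi_0'Q_n\big](s)\\
&=-\Lambda b^{-1}\rho^{1-d}\,(\chi_0Q_n^{1-\kappa})'(s)
=\Lambda c_db^{-d}\ee^{-\rho^2/2b^2}\ge\omega\Lambda\gamma(x).
\end{align*}
The last step uses $\rho\le r$ and $c_d/\omega=(2\pi)^{-d/2}$.

Markov's inequality gives $Q_n(r/a)\le a\sqrt n/r$. Hence for all $r>0$,
\[
1-\Lambda\le\frac{a^2}{b^2}+\frac{a\sqrt n}{r}+\frac{2nD}{r}+\frac{2Dr}{b^2}.
\]
It remains to use $|X_0|\sim b\xi_d$, together with $\E\xi_d\le\sqrt d$ and $\E\xi_d^{-1}=\E\xi_d/(d-1)\le2/\sqrt d$.
\end{proof}

Let $Y\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent. Put
\[
m(y)=\mu\{y':|y'-y|\le a/\sqrt n\},\qquad\varpi=\frac{|Z|^\alpha}{\E|Z|^\alpha},\qquad\Theta=m(Y)^{-\kappa}\Upsilon(|Z|)^\kappa\varpi .
\]
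Weighting by $\varpi$ changes the law of $|Z|$ into that of $\xi$.

\begin{lemma}\label{Lweight}
For $0\le p\le1$ we have $\E\,m(Y)^{-p}\le N^p$. For $\sigma\in[a,b]$ and measurable $f\ge0$,
\begin{equation}\label{change}
\frac1\omega\iint f(x,y)\,G(x)^{-\kappa}S_\sigma(|x-y|)\,dx\,d\mu(y)\le\E\big[\Theta\,f(Y+\sigma Z,Y)\big].
\end{equation}
In particular, $\int q\le\E\Theta<\infty$ and $\int W\le u\,\E\Theta$.
\end{lemma}
\begin{proof}
Partition $\supp\mu$ into $N$ Borel cells $E_j$ of diameter at most $a/\sqrt n$. Then $m\ge\mu(E_j)$ on $E_j$. Summing over the cells of positive mass, we get $\E\,m(Y)^{-p}\le\sum_j\mu(E_j)^{1-p}\le N^p$.

Since $\bar h$ is nonincreasing, $G(y+\sigma z)\ge m(y)\bar h(\sigma|z|+a/\sqrt n)$. Also, $\omega^{-1}S_\sigma$ is $\sigma^{-\alpha}/\E|Z|^\alpha$ times the density of $\mathcal N(0,\sigma^2I)$. Thus \eqref{change} follows from Lemma \ref{Lker}(b). The last assertions follow from $R\le S_a$, $\chi\le1$ and Lemma \ref{Lker}(c).
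\end{proof}

\subsection{Proof of Theorem \ref{Tloc}}\label{Ploc}\leavevmode

$\bullet$ Step 1: Part (i).

The function $L$ is positive, vanishes at infinity, and is nondecreasing along solutions. Forward orbits are therefore bounded. On compact sets $\tilde L$ lies between positive constants, so we may replace \eqref{sys} by the flow $\phi_t$ of $\dot x=\nabla L$. The integral defining $L$ extends to an entire function on $\mathbb C^d$. By a theorem of \L ojasiewicz \cite{Lo}, each bounded forward orbit of a real analytic gradient flow converges to one critical point. (For the use of this tool in the related mean shift iteration, see \cite{YT}.)

For $k\in\mathbb N$, let $\Omega_k$ be the set of points whose forward orbit stays in the compact set
\[
\{x:|x|\le k,\ \dist(x,\supp\mu)\ge r_*+1/k\}.
\]
By \eqref{ident}, $\Delta L\ge c$ on this compact set for some $c>0$. Liouville's formula and $\phi_t(\Omega_k)\subset\Omega_k$ give $|\Omega_k|\ge\ee^{ct}|\Omega_k|$. Hence $|\Omega_k|=0$. An initial point whose limit is farther than $r_*$ from $\supp\mu$ belongs to the null set $\bigcup_{j,k\in\mathbb N}\phi_{-j}(\Omega_k)$.

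\smallskip
$\bullet$ Step 2: Part (ii).

We use a symmetric configuration, as in the examples of extra modes of Gaussian mixtures \cite{CW}. Let $\mu$ be uniform on the $2d$ points $\pm r\mathbf e_j$, where $\mathbf e_j$ are the coordinate vectors. By symmetry, $\nabla L(0)=0$ and the Hessian of $L$ at $0$ is a multiple of the identity. Its trace is $(J(r)-d)w(r)<0$. The linearization of $s_*$ at $0$ is thus negative definite.

\smallskip
$\bullet$ Step 3: Part (iii).

The inequality $J(r)<r^2/a^2$ gives $r_*>a\sqrt d$. For $\alpha>0$ we use
\[
J(r)\ge\E[\xi^2\mid\xi<r/a]\ge\E[\xi^2;\ \xi<r/a]=nF_{n+2}(r/a).
\]
At $r/a=\sqrt{n+2}+\sqrt{2\log(n/\alpha)}$, Lemma \ref{Lchi}(d) shows that this is at least $n-\alpha=d$. For $\alpha=0$, \eqref{ident} gives $S_a(r_*)=S_b(r_*)$, which is the stated formula. For $\alpha<0$, we have $J(bs)\le n+s\lambda_n(s)$ by Lemma \ref{Lchi}(b). The right side tends to $n<d$ as $s\searrow0$. \qed

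\subsection{Proof of Theorem \ref{Tmain}}\label{Pmain}
Here $C$ denotes constants depending only on $\alpha$. Choose $d_0=d_0(\alpha)\ge8$ such that $d\ge d_0$ implies $\kappa\le1/32$ and $\ee^d(2\pi)^{-d/2}|B(0,1)|\le1$. We may assume that $\mathcal R(t)<1/d_0$, since otherwise both claims are trivial for $C\ge d_0$. Then
\[
d\ge d_0,\qquad\log N\le d,\qquad D\le b,\qquad t\ge u .
\]

$\bullet$ Step 1: $\E\Theta\le1+C(1+\log N)/d$ and $\E\Theta^4\le C$.

Lemmas \ref{Lker}(c) and \ref{Lweight} and Jensen's inequality give $\E\Theta\le(CN)^\kappa$. The first bound follows because $\kappa\le2\alpha/d$ and $\log N\le d$. By the Cauchy--Schwarz inequality,
\[
\E\Theta^4\le N^{4\kappa}\big(\E\Upsilon(\xi)^{8\kappa}\big)^{1/2}\big(\E\varpi^7\big)^{1/2}\le C .
\]
We used that, for fixed $p>0$, the moment $\E|Z|^p$ is comparable to $d^{p/2}$.

\smallskip
$\bullet$ Step 2: $\int|\dv(We)|\le C\sqrt{\log(b/a)}\,(\sqrt d\,\mathcal E_0+\mathcal E_1)$.

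Choose a point $z_j$ in each cell $E_j$, and put $\mathsf d(x)=\min_j|x-z_j|$. Then $\mathsf d(x)\le2\max\{\dist(x,\supp\mu),a\sqrt n\}$. By \eqref{chi}, Lemma \ref{Lker}(a) and $\kappa n\le2\alpha$,
\[
|\nabla W|\le\frac{G^{-\kappa}}{\omega}\Big[|\nabla\tilde L|+\tilde L\Big(\frac{4\alpha}{\mathsf d(x)}+\frac{2|x|+D}{b^2}\Big)\Big].
\]
Note that $|\nabla S_\sigma|=rS_\sigma/\sigma^2$. Writing $Y_\sigma=Y+\sigma Z$ and applying \eqref{change}, we get
\[
\int|\dv(We)|\le\int_a^b\sigma^{1-\alpha}\,\E\Big[\Theta\big(|\dv e(Y_\sigma)|+V_\sigma|e(Y_\sigma)|\big)\Big]d\sigma,
\]
where
\[
V_\sigma=\frac{|Z|}{\sigma}+\frac{4\alpha}{\mathsf d(Y_\sigma)}+\frac{2|Y_\sigma|+D}{b^2}.
\]
A union bound gives $\PP(\mathsf d(Y_\sigma)\le\sigma s)\le N(2\pi)^{-d/2}|B(0,1)|s^d\le s^d$. Hence $\E(\sigma/\mathsf d(Y_\sigma))^4\le2$. Since $D,\sigma\le b$, it follows that $(\E V_\sigma^4)^{1/4}\le C\sqrt d/\sigma$. H\"older's inequality and Step 1 now yield
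\[
\int|\dv(We)|\le C\int_a^b\big(\sigma^{1-\alpha}\|\dv e\|_\sigma+\sqrt d\,\sigma^{-\alpha}\|e\|_\sigma\big)d\sigma .
\]
The Cauchy--Schwarz inequality for the measure $d\sigma/\sigma$ completes this step.

\smallskip
$\bullet$ Step 3: Part (i).

Let $O=\{x:\dist(x,B)<2a\sqrt n\}$. If $Y+aZ\notin O$, then $Y\notin B$ or $|Z|\ge2\sqrt n$. Since $\Theta\ge\varpi$, we have $\E[\Theta;\,Y\in B]\ge\mu(B)$. By \eqref{change}, Lemma \ref{Lchi}(d) and Step 1,
\[
\int_{O^c}q\le\E\Theta-\mu(B)+(\E\Theta^2)^{1/2}\ee^{-n/4}\le1-\mu(B)+C\,\frac{1+\log N}{d}.
\]
By Lemma \ref{Lsource}, we may apply Lemma \ref{Lflux} with $v=s_*+e$, $q_+=\Lambda\gamma$ and $q_-=q+|\dv(We)|$. This gives
\[
\PP(\tau(X_0)\ge t)\le\int(1-\Lambda)\gamma+\int_{O^c}q+\int|\dv(We)|+\frac ut\,\E\Theta\le1-\mu(B)+C\mathcal R(t),
\]
which proves (i).

\smallskip
$\bullet$ Step 4: Let $e\equiv0$ and $s\le t$. If $|X_s-y|<2a\sqrt n$ and $m(y)\ge\ee^{-2d}$, then $|X_t-y|\le C\sqrt{dta^\alpha}$.

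Since $K(r)\ge\ee^{-r^2/2a^2}K(0)$, we have
\[
L(X_s)\ge m(y)K(3a\sqrt n)\ge\ee^{-7n}K(0).
\]
Thus $\ee^{-7n}K(0)\le L(X_{s'})\le K(0)$ for all $s'\ge s$. Next,
\[
K(0)=\frac{c_n(a^{2-n}-b^{2-n})}{n-2}\ge\frac{c_na^{2-n}}{2(n-2)}.
\]
The noise levels $\sigma>\ee^{16}a$ therefore contribute at most $2\ee^{-16(n-2)}K(0)\le\frac12\ee^{-7n}K(0)$ to $L$. So after time $s$, the levels $\sigma\le\ee^{16}a$ contribute at least half of $L$ along the solution. Hence $\tilde L\ge\frac12(\ee^{16}a)^{-\alpha}L$ there. The identity $\frac{d}{dt}\log L(X_t)=|\dot X_t|^2\tilde L/L$ gives
\[
\int_s^\infty|\dot X_{s'}|^2ds'\le14n(\ee^{16}a)^\alpha,\qquad\text{so that}\qquad|X_t-X_s|\le C\sqrt{dta^\alpha}.
\]
Finally, $t\ge u\ge a^{2-\alpha}/C$, so $2a\sqrt n\le C\sqrt{dta^\alpha}$.

\smallskip
$\bullet$ Step 5: Part (ii).

The set $\{m<\ee^{-2d}\}$ meets only cells of mass less than $\ee^{-2d}$. Its $\mu$-measure is thus at most $N\ee^{-2d}\le\ee^{-d}$. Apply (i) to $B\cap\{m\ge\ee^{-2d}\}$ and use Step 4. For every closed set $B$ we obtain
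\[
\mu(B)\le\PP\big(\dist(X_t,B)\le\rho\big)+\epsilon,\qquad\rho=C\sqrt{dta^\alpha},\quad\epsilon=C\mathcal R(t).
\]
By Strassen's theorem \cite[Theorem 11.6.2]{Du}, this family of inequalities is equivalent to the existence of a coupling with $\PP(|X_t-Y|>\rho)\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{Tfinite}}\label{Pfinite}
Note that $2a\sqrt n\le\delta\le D/2\le b/2$.

\smallskip
$\bullet$ Step 1: Part (i).

The Hessian of $K$ has eigenvalues $-w$ and $(J-1)w$. Also $h(r)\le r^{1-n}$ and $J(r)w(r)\le nr^{-n}$. If $|x-x_i|\le\delta$, then $|x-x_j|\ge3\delta\mu_{\min}^{-1/(n-1)}$ for $j\ne i$. So the points other than $x_i$ together contribute at most $\mu_{\min}(3\delta)^{1-n}$ to $|\nabla L(x)|$. They contribute at most $n\mu_{\min}(3\delta)^{-n}$ to the largest eigenvalue of the Hessian.

The inequality $\Gamma(z+1)\le z^z$ for $z\ge1$ gives $c_n/n\ge n^{-n/2}$. For $r\le a/2$ we therefore have $J(r)\le1/4$ and
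\[
w(r)\ge\ee^{-1/8}\,\frac{c_n}{n}\,(a^{-n}-b^{-n})\ge\tfrac12(a\sqrt n)^{-n}\ge2^{n-1}\delta^{-n}.
\]
Since $\frac34\,2^{n-1}>n3^{-n}$, the Hessian of $L$ is negative definite on $\{|x-x_i|\le a/2\}$. The same bound on $w$ gives
\[
h(a/2)\ge\frac{(a\sqrt n)^{1-n}}{4\sqrt n}\ge\frac{2^{n-1}}{4\sqrt n}\,\delta^{1-n}>(3\delta)^{1-n}.
\]
Further, $\psi(\delta)\ge Q_n(1/2)-Q_n(2\sqrt n)\ge\ee^{-1/8}-\frac14>\frac13$, so $h(\delta)>(3\delta)^{1-n}$. As $h$ is unimodal, $h>(3\delta)^{1-n}$ on $[a/2,\delta]$. Therefore
\[
\langle\nabla L(x),x-x_i\rangle<0\qquad\text{for }a/2\le|x-x_i|\le\delta .
\]
It follows that the closed ball of radius $\delta$ about $x_i$ is positively invariant and contains exactly one equilibrium $\hat x_i$. This is a nondegenerate maximum of $L$ with $|\hat x_i-x_i|<a/2$, so it is asymptotically stable.

By Theorem \ref{Tloc}(i), all solutions in this ball converge to $\hat x_i$. Since $r_*\le\delta$, the same theorem shows that almost every solution converges to some $\hat x_i$. Any other asymptotically stable equilibrium would have a basin of positive measure, so there is none.

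\smallskip
$\bullet$ Step 2: Part (ii).

Let $O=\bigcup_{j\ne i}B(x_j,\delta)$. A solution converging to $\hat x_i$ never enters $O$. Lemmas \ref{Lflux} and \ref{Lsource}, with $t\to\infty$, give $\pi_i\le\int_{O^c}q+o(1)$. Since $G(x)\ge\mu_j\bar h(|x-x_j|)$ for every $j$,
\[
\int_{O^c}q\le\mu_i^{1-\kappa}\mathcal Z+N\int_\delta^\infty S_a\bar h^{-\kappa}r^{d-1}dr,\qquad
\mathcal Z:=\int_0^\infty R\,\bar h^{-\kappa}r^{d-1}dr .
\]
By Lemma \ref{Lker}, the integral over $(\delta,\infty)$ is at most $\E[\Upsilon(\xi)^\kappa;\,\xi\ge\delta/a]=o(1)$.

We have $h=\bar h$ wherever $\bar h'\ne0$. Hence \eqref{cancel} gives
\[
\big(r^{d-1}h\,\bar h^{-\kappa}\big)'=r^{d-1}\bar h^{-\kappa}\big(R-(1-\kappa)S_b\big).
\]
The function being differentiated vanishes at $0$ and at $\infty$. Thus
\[
\mathcal Z=(1-\kappa)\int_0^\infty S_b\bar h^{-\kappa}r^{d-1}dr\le(1-\kappa)\,\E\big[(F_n(b\xi/a)-F_n(\xi))^{-\kappa}\big].
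\]
In our limit $b/a\to\infty$. By \eqref{psilow} and dominated convergence, the right side tends to $(1-\kappa)\E\,Q_n(\xi)^{-\kappa}=1$. This proves the bound on $\pi_i$.

For equal weights, the bound reads $1/N\ge N^{-\kappa}\pi_i-o(1)$. Since $\sum_i\pi_i=1$, we get $\sum_i(\pi_i-1/N)_+\le1-N^{-\kappa}+o(1)$. \qed

\subsection{Proof of Theorem \ref{Tsharp}}\label{Psharp}
Note that $n>2$. Put $w_0(r)=r^{-n}Q_n(r/b)=r^{-n}+O(1)$. For a finitely supported probability measure $\nu=\sum\nu_i\delta_{y_i}$, consider the limiting system
\begin{equation}\label{limit}
\dot x=M_\nu(x)-x,\qquad M_\nu(x)=\frac{\sum_i\nu_iw_0(|x-y_i|)\,y_i}{\sum_i\nu_iw_0(|x-y_i|)} .
\end{equation}
With $M_\nu(y_i):=y_i$, the map $M_\nu$ is bounded and $C^1$. The atoms are equilibria, so no other solution reaches them in finite time. Let $\Pi_\nu(y)$ be the probability that the solution of \eqref{limit} starting at $X_0$ converges to $y$. Finally, define
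\[
A_k(\varphi)=\frac{\int_0^\varphi\sin^{k-2}t\,dt}{\int_0^\pi\sin^{k-2}t\,dt}\quad(0\le\varphi\le\pi),\qquad\beta=A_d\circ A_n^{-1}.
\]

$\bullet$ Step 1: For a fixed finitely supported $\mu$, $\liminf_{a\to0}\pi_i\ge\Pi_\mu(x_i)$.

The field $\nabla L/(w*\mu)$ is a positive multiple of $s_*$. As $a\to0$, it converges to $M_\mu(x)-x$ locally uniformly away from the atoms. Suppose that a solution of \eqref{limit} converges to $x_i$. Then for all small $a$, the orbit of $s_*$ from the same initial point enters $B(x_i,\delta)$. The claim follows from Theorem \ref{Tfinite}(i) and Fatou's lemma.

\smallskip
$\bullet$ Step 2: Splitting an atom.

Let $\nu$ have an atom at $0$. For $p\in(0,1)$, a unit vector $v$ and $\ell\ge0$, put
\[
\nu_\ell=\nu+p\,\nu(\{0\})(\delta_{\ell v}-\delta_0).
\]
Fix an initial point that is not an atom of $\nu$. We prove two claims.
\begin{enumerate}[(a)]
\item If the $\nu$-solution converges to an atom $y\ne0$, then so does the $\nu_\ell$-solution for all small $\ell$.
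\item If the $\nu$-solution converges to $0$, then $x/|x|$ has a limit $\vartheta$. For all small $\ell>0$, the $\nu_\ell$-solution converges to $\ell v$ if $A_n(\angle(\vartheta,v))<p$, and to $0$ if $A_n(\angle(\vartheta,v))>p$.
\end{enumerate}
Constants in this step may depend on $\nu,p,b,d,\alpha$, but not on $\ell$.

As $\ell\to0$, $M_{\nu_\ell}\to M_\nu$ locally uniformly away from the atoms of $\nu$. The solutions therefore converge on bounded time intervals. On a fixed ball about $y$, we have $|M_{\nu_\ell}(x)-y|\le|x-y|/2$ for all small $\ell$. This proves (a).

For (b), put $r_1=|x-\ell v|$, $r_2=|x|$, $r=\min\{r_1,r_2\}$ and
\[
\hat M(x)=\frac{p\,r_1^{-n}}{p\,r_1^{-n}+(1-p)r_2^{-n}}\,\ell v .
\]
Since $w_0(r)=r^{-n}+O(1)$, there is $\rho_0\in(0,1)$ such that
\begin{equation}\label{near}
|M_{\nu_\ell}(x)-\hat M(x)|\le Cr^n\le|x|/2\qquad\text{for }|x|\le\rho_0,\ 0\le\ell\le\rho_0 .
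\end{equation}
In this region $\frac d{dt}|x|\le-|x|/2+\ell$. For $\ell=0$, $|x|$ thus decays exponentially, and $|\frac d{dt}(x/|x|)|\le C|x|^{n-1}$. Hence $\vartheta$ exists.

For $\ell>0$, we use the classical field-line integral for collinear charges, in dimension $n$:
\[
\mathcal I(x)=p\,A_n\big(\angle(x-\ell v,v)\big)+(1-p)\,A_n\big(\angle(x,v)\big).
\]
As $n>2$, this function is $C^1$ away from $0$ and $\ell v$, and $|\nabla\mathcal I|\le C/r$. Its gradient vanishes on the axis $\R v$. Off the axis, work in the half-plane bounded by $\R v$ that contains $x$. There $\nabla\mathcal I$ is a constant multiple of $\dist(x,\R v)^{n-2}$ times the rotation by a right angle of
\[
p\,r_1^{-n}(x-\ell v)+(1-p)\,r_2^{-n}x .
\]
Hence $\nabla\mathcal I$ is orthogonal to $\hat M(x)-x$. By \eqref{near}, $|\frac d{dt}\mathcal I|\le Cr^{n-1}\le C|x|$ along $\nu_\ell$-solutions in the region above.

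Fix $0<\rho<\rho_0/2$. Choose a sufficiently late time on the $\nu$-solution and relabel it as time $0$. For all small $\ell$, the $\nu_\ell$-solution then satisfies
\[
|x(0)|<\rho,\qquad|\mathcal I(x(0))-A_n(\angle(\vartheta,v))|<\rho .
\]
Afterwards $|x(t)|\le\rho\,\ee^{-t/2}+2\ell$. At time $t_1=4\log(1/\ell)$, we therefore have
\begin{equation}\label{Iclose}
|\mathcal I(x(t_1))-A_n(\angle(\vartheta,v))|\le C(\rho+\ell t_1),
\end{equation}
with $C$ independent of $\rho$. The map $\hat M$ takes values in the segment $[0,\ell v]$. Variation of constants and \eqref{near} give
\[
\dist\big(x(t_1),[0,\ell v]\big)\le\rho\,\ee^{-t_1}+C\int_0^{t_1}\ee^{-(t_1-t)}|x(t)|^2dt\le C\ell^2 .
\]
So every accumulation point $z$ of $x(t_1)/\ell$ as $\ell\to0$ lies in $[0,v]$.

Suppose that $A_n(\angle(\vartheta,v))<p$. Take $\rho$ so small that \eqref{Iclose} gives $\limsup_{\ell\to0}\mathcal I(x(t_1))<p$. If $z\ne v$, then the first angle in $\mathcal I$ tends to $\pi$ along a subsequence, a contradiction. Hence $r_1=o(\ell)$ at time $t_1$. On the ball $r_1\le c'\ell$, with $c'$ small, we have
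\[
|M_{\nu_\ell}(x)-\ell v|\le C\ell(r_1/\ell)^n+Cr_1^n\le r_1/2 .
\]
The solution therefore converges to $\ell v$.

If instead $A_n(\angle(\vartheta,v))>p$, take $\rho$ so small that $\liminf_{\ell\to0}\mathcal I(x(t_1))>p$. If $z\ne0$, then the second angle tends to $0$ along a subsequence, a contradiction. Hence $r_2=o(\ell)$ at time $t_1$, and the solution converges to $0$ in the same way. This proves (b).

\smallskip
$\bullet$ Step 3: Construction of the points.

Let $\vartheta$ be fixed and let $v$ be uniform on the unit sphere. Then $A_n(\angle(\vartheta,v))<p$ has probability $\beta(p)$, and equality has probability zero. By Fubini's theorem, there are $v$ and $\beta'\in[\beta(p),1]$ for which the two alternatives in (b) have probabilities $\beta'\Pi_\nu(0)$ and $(1-\beta')\Pi_\nu(0)$. Fatou's lemma gives, as $\ell\to0$,
\[
\liminf\Pi_{\nu_\ell}(\ell v)\ge\beta'\Pi_\nu(0),\qquad\liminf\Pi_{\nu_\ell}(0)\ge(1-\beta')\Pi_\nu(0).
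\]
For the other atoms $y$, it gives $\liminf\Pi_{\nu_\ell}(y)\ge\Pi_\nu(y)$.

Start from $\nu=\delta_0$, for which $\Pi_\nu(0)=1$. Split the atom at the origin $N-1$ times, using $p_j=1/(N-j+1)$ at the $j$th split. Given $\epsilon>0$, choose each $\ell$ small enough in turn. We obtain the uniform measure $\mu$ on $N$ distinct points $x_1,\dots,x_{N-1},x_N=0$ in $\{|x|\le D\}$, with
\[
\Pi_\mu(x_j)\ge\beta_j'\prod_{i<j}(1-\beta_i')-\frac{\epsilon}{2N},\qquad\beta_j'\ge\beta(p_j),\qquad j<N .
\]
Summing and using Step 1, we get, for all small $a$ and all $k<N$,
\begin{equation}\label{sum}
\sum_{j\le k}\pi_j\ge1-\prod_{j\le k}\big(1-\beta(p_j)\big)-\epsilon .
\end{equation}

$\bullet$ Step 4: $\beta(p)\ge p\,(2p)^{-\kappa/2}$ for $0<p\le1/2$.

For $0<\varphi\le\pi/2$, put $y=-\log\sin\varphi$ and $T_k(y)=2A_k(\varphi)$. Then $T_k(0)=1$, and $T_k(y)$ is proportional to $\int_y^\infty\ee^{-(k-1)z}g(z)\,dz$, where $g(z)=(1-\ee^{-2z})^{-1/2}$. Hence for $y>0$,
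\[
\sqrt{k-1}\,\frac{T_k(y)}{-T_k'(y)}=\frac1{g(y)}\int_0^\infty\frac{\ee^{-t}}{\sqrt t}\,\sqrt{\frac t{k-1}}\;g\Big(y+\frac t{k-1}\Big)dt .
\]
The function $\sqrt z\,g(z)$ is increasing, and so is $s\mapsto\sqrt s\,g(y+s)$. The right side therefore decreases in $k$. Since $(d-1)/(n-1)=1-\kappa$, this gives
\[
(-\log T_d)'\le\sqrt{1-\kappa}\,(-\log T_n)'\le(1-\kappa/2)(-\log T_n)' .
\]
Integration yields $T_d\ge T_n^{1-\kappa/2}$, which is the claim.

\smallskip
$\bullet$ Step 5: The two lower bounds.

As $\varphi\to0$, $A_k(\varphi)/\varphi^{k-1}$ has a positive limit. Hence $\beta(p)\ge2c\,p^{1-\kappa}$ on $(0,1]$ for some $c=c(d,\alpha)>0$. For small $\epsilon$, \eqref{sum} with $k=1$ gives $\pi_1\ge cN^{-(1-\kappa)}$.

Now take $k=\lfloor N/3\rfloor$ and $\lambda=N^{\kappa/6}$. For $j\le k$ we have $1/(2p_j)\ge N/3+1/2\ge N^{1/3}$. Step 4 and Bernoulli's inequality give
\[
1-\beta(p_j)\le1-\lambda p_j\le(1-p_j)^\lambda .
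\]
Put $s=\prod_{j\le k}(1-p_j)=1-k/N\in[\frac23,\frac45]$. By \eqref{sum},
\[
\sum_{j\le k}\Big(\pi_j-\frac1N\Big)+\epsilon\ge s-s^\lambda\ge\frac23\Big(1-(4/5)^{\kappa\log N/6}\Big)\ge\frac1{45}\min\{1,\kappa\log N\}.
\]
Choosing $\epsilon$ small completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{CW} M.~\'A. Carreira-Perpi\~n\'an and C.~K.~I. Williams, On the number of modes of a Gaussian mixture, in \emph{Scale-Space Methods in Computer Vision}, Springer, 2003.

\bibitem{CPPR} S. Chatterjee, R. Peled, Y. Peres and D. Romik, Gravitational allocation to Poisson points, \emph{Ann. of Math.} 172 (2010), 617--671.

\bibitem{Du} R.~M. Dudley, \emph{Real Analysis and Probability}, Cambridge University Press, 2002.

\bibitem{KPCS} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E.~P. Simoncelli, Blind denoising diffusion models and the blessings of dimensionality, arXiv:2602.09639, 2026.

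\bibitem{Kim} D. Kim, Deterministic dynamics of sampling processes in score-based diffusion models with multiplicative noise conditioning, arXiv:2601.12965, 2026.

\bibitem{BTM} C.-K. Lee, F. Coeurdoux, Y. Chen, S. Tang, P. Potaptchik, Y. Du, M.~S. Albergo and E. Vanden-Eijnden, Beckmann transport models: from autonomous flows to one-step maps, arXiv:2608.01692, 2026.

\bibitem{LWCC} G. Li, Y. Wei, Y. Chi and Y. Chen, A sharp convergence theory for the probability flow ODEs of diffusion models, arXiv:2408.02320, 2024.

\bibitem{Lo} S. \L ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984, 115--117.

\bibitem{NSV} F. Nazarov, M. Sodin and A. Volberg, Transportation to random zeroes by the gradient flow, \emph{Geom. Funct. Anal.} 17 (2007), 887--935.

\bibitem{SDM} M. Sahraee-Ardakan, M. Delbracio and P. Milanfar, The geometry of noise: why diffusion models don't need noise conditioning, arXiv:2602.18428, 2026.

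\bibitem{SE19} Y. Song and S. Ermon, Generative modeling by estimating gradients of the data distribution, \emph{NeurIPS}, 2019.

\bibitem{SE20} Y. Song and S. Ermon, Improved techniques for training score-based generative models, \emph{NeurIPS}, 2020.

\bibitem{SSKKEP} Y. Song, J. Sohl-Dickstein, D.~P. Kingma, A. Kumar, S. Ermon and B. Poole, Score-based generative modeling through stochastic differential equations, \emph{ICLR}, 2021.

\bibitem{St} S. Steinerberger, Random growth via gradient flow aggregation, arXiv:2309.14313, 2023.

\bibitem{PFGM} Y. Xu, Z. Liu, M. Tegmark and T. Jaakkola, Poisson flow generative models, \emph{NeurIPS}, 2022.

\bibitem{PFGMpp} Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark and T. Jaakkola, PFGM++: unlocking the potential of physics-inspired generative models, \emph{ICML}, 2023.

\bibitem{YT} R. Yamasaki and T. Tanaka, Convergence analysis of mean shift, arXiv:2305.08463, 2023.

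\end{thebibliography}
\end{document}
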